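\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\let\epsilon\varepsilon
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[1]{\langle #1 \rangle}

\title{Clipped Optimism:\\ A Short Proof of the Optimal Asymptotic Regret\\ for Finite-Armed Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

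\begin{abstract}
Lattimore and Szepesv\'ari determined the exact constant in the logarithmic regret of a Gaussian linear bandit with finitely many arms. We give short, self-contained proofs of both their lower bound and its attainability. Our strategy runs one designed experiment, computes from it an upper confidence bound for each arm, and then plays ordinary UCB with the indices clipped at these bounds. It never tests a hypothesis or commits to an arm, and its analysis uses a single scalar tail bound. The lower bound, in its strong form for the Gram matrix, follows from Jensen's inequality and the fact that a linear map on $\R^d$ has closed range.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A finite-armed linear bandit consists of a known set $\cA\subset\R^d$ of $k\ge2$ arms spanning $\R^d$ and an unknown vector $\theta\in\R^d$. Playing $A_t\in\cA$ in round $t$ yields the reward $Y_t=\ip{A_t,\theta}+\eta_t$, where $\eta_t$ is standard Gaussian and independent of $A_t$ and the past. Over $n$ rounds, a policy $\pi$ has regret
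\[
R^\pi_\theta(n)=\E\left[\sum_{t=1}^n\Big(\max_{x\in\cA}\ip{x,\theta}-\ip{A_t,\theta}\Big)\right].
\]
The main result of \citet{LS17} is that, when the optimal arm is unique, the best regret available to a consistent policy is $(c(\cA,\theta)+o(1))\log(n)$, where $c(\cA,\theta)$ is the value of an explicit allocation problem. We prove this again, with no additional assumptions. Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower} are their lower bounds. Theorem~\ref{thm:upper} is their upper bound, attained here by a simpler strategy that, like theirs, is given only $\cA$ and $n$.

Most of the original proof concerns the upper bound. The strategy estimates the gaps, follows the allocation that would be optimal for these estimates, and switches to a recovery phase if it detects an anomaly. Its analysis needs a sharp time-uniform concentration theorem for least squares, proved by peeling and covering, and a case analysis showing that harmful errors are detected early. Among later proofs, those of \citet{CMP17} and \citet{HLS20} rely on uniqueness and continuity of the optimal allocation. Those of \citet{TPRL20} and \citet{KLVS21} use online learning and also deliver worst-case guarantees.

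The simplest earlier arguments we know, and the closest to ours, are by \citet{DM23} and \citet{RJX24}. Both follow a warm-up with one experiment of bounded size, and then test on the fresh data whether to commit to an arm or to run a fallback algorithm. The former work in a much more general model and use likelihood ratio tests against all alternatives, of which a linear bandit has a continuum. The latter use Chernoff's stopping rule, slightly shrunken gap estimates, and a convergence lemma for the estimated allocation. We keep the warm-up of \citet{LS17}, and we take the fresh data, the bound on the size of the experiment and the shrunken gaps from these two papers.

What we remove is the test. The experiment only has to produce one number $U_x$ for each arm, at which the UCB index of that arm is then clipped. Clipping is harmless provided that the number for the optimal arm is at least its mean. This is a one-sided statement about a single Gaussian variable, and it fails with probability at most $1/n$ however poor the warm-up was. On the other hand, UCB ignores any arm whose number is below the optimal mean, and the constraints defining $c(\cA,\theta)$ are just what is needed to put it there. No bound has to hold uniformly over alternatives, and the least squares estimator is examined only once. Clipping itself is an existing device for using side information or offline data \citep{ZB17,SBSS20,CL24}, but we have not seen it used to attain $c(\cA,\theta)$.

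\section{NOTATION}\label{sec:notation}

Write $\mu_x=\ip{x,\theta}$, $\mu^*=\max_{x\in\cA}\mu_x$ and $\Delta_x=\mu^*-\mu_x$, and fix an arm $x^*$ with $\Delta_{x^*}=0$. The largest gap is $\Delta_{\max}$ and the smallest positive gap is $\Delta_{\min}$. Let $T_x(n)$ count the plays of $x$ in $n$ rounds. Policies may depend on $n$. We call $\pi$ \emph{consistent} when $R^\pi_\theta(n)=o(n^p)$ for every $\theta\in\R^d$ and $p>0$. In asymptotic notation $\cA$ and $\theta$ are fixed and $n\to\infty$.

An \emph{allocation} is a vector $\alpha\in[0,\infty)^\cA$, and $H(\alpha)=\sum_{x\in\cA}\alpha(x)xx^\top$. For a positive semidefinite matrix $G$, let
\[
\norm{u}_G^2=u^\top Gu\qquad\text{and}\qquad \norm{x}_{G^{-1}}=\sup\{\ip{x,u}:\norm{u}_G\le1\}\,.
\]
The supremum equals $(x^\top G^{-1}x)^{1/2}$ when $G$ is invertible. In general it satisfies the triangle inequality and is finite exactly when $x$ is in the range of $G$. Since $\norm{u}^2_{H(\alpha)}=\sum_y\alpha(y)\ip{y,u}^2$, for every arm $x$ and $\gamma>0$ we have
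\begin{equation}\label{eq:basic}
\norm{x}^2_{H(\alpha)^{-1}}\le\frac1{\alpha(x)}\,,\qquad\text{and}\qquad
\norm{x}^2_{H(\beta)^{-1}}\le\frac1\gamma\norm{x}^2_{H(\alpha)^{-1}}\quad\text{if }\beta\ge\gamma\alpha\text{ coordinatewise.}
\end{equation}

\section{LOWER BOUND}\label{sec:lower}

Suppose that $x^*$ is the only optimal arm. Call an allocation $\alpha$ \emph{feasible} if $\norm{x}^2_{H(\alpha)^{-1}}\le\Delta_x^2/2$ for all arms $x\ne x^*$, and define
\[
c(\cA,\theta)=\inf\left\{\sum_{x\in\cA}\alpha(x)\Delta_x:\ \alpha\text{ is feasible}\right\}.
\]
By \eqref{eq:basic}, taking $\alpha(x)=2/\Delta_x^2$ for $x\ne x^*$ is feasible, so $c(\cA,\theta)$ is at most the unstructured constant of \citet{LR85}. Insisting that $H(\alpha)$ be invertible does not change the infimum: adding one to $\alpha(x^*)$ in a feasible allocation costs nothing and puts every arm in the range of $H(\alpha)$.

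\begin{theorem}\label{thm:lower}
Suppose that $\pi$ is consistent and that $x^*$ is the only optimal arm for $\theta$. With $\bar G_n=\E[\sum_{t=1}^nA_tA_t^\top]$, every arm $x\ne x^*$ satisfies
\[
\limsup_{n\to\infty}\ \log(n)\norm{x-x^*}^2_{\bar G_n^{-1}}\le\frac{\Delta_x^2}2\,.
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Under the same hypotheses, $\bar G_n$ is invertible for all large $n$,
\[
\limsup_{n\to\infty}\ \log(n)\norm{x}^2_{\bar G_n^{-1}}\le\frac{\Delta_x^2}2\quad\text{for all arms }x\ne x^*,
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{R^\pi_\theta(n)}{\log(n)}\ge c(\cA,\theta)\,.
\]
\end{corollary}

The corollary is an application of the triangle inequality, written out in Appendix~\ref{app:cor}.

Regret bounds of this type go back to \citet{GL97}, and other derivations are given by \citet{CMP17}, \citet{DM23} and \citet{Bal26}. The obstacle in Theorem~\ref{thm:lower} is that consistency speaks about each fixed alternative to $\theta$, whereas the alternative that is hardest to detect moves with $n$. \citet{LS17} handle this through cluster points of the normalised matrices $\bar G_n^{-1}$, which may be singular. We use the familiar step of passing to a limiting allocation, and allow it to have infinite entries. Only limits of scalars are then involved.

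\section{PROOF OF THEOREM \ref{thm:lower}}\label{sec:lower-proof}

The first lemma is the usual change of measure for one fixed alternative. As in \citet{GMS19} we work with a play count rather than an event. The use of Jensen's inequality is the easy half of the Donsker--Varadhan formula.

\begin{lemma}\label{lem:change}
Under the hypotheses of Theorem~\ref{thm:lower}, let $x\in\cA$ and $u\in\R^d$ satisfy $\ip{x-x^*,u}>\Delta_x$. Then $\liminf_{n\to\infty}\norm{u}^2_{\bar G_n}/\log(n)\ge2$.
\end{lemma}

\begin{proof}
Let $T=T_{x^*}(n)$, and let $\E'$ denote expectation under $\theta+u$. The law of the history under $\theta+u$ has density $e^\ell$ with respect to its law under $\theta$, where, with $\eta_t=Y_t-\ip{A_t,\theta}$,
\[
\ell=\sum_{t=1}^n\left(\ip{A_t,u}\eta_t-\tfrac12\ip{A_t,u}^2\right),\qquad\text{so that}\qquad \E[\ell]=-\tfrac12\norm{u}^2_{\bar G_n}\,.
\]
Jensen's inequality, followed by concavity of $\log(1+\cdot)$ on $[0,n]$, gives
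\[
\log\E'[1+T]=\log\E[(1+T)e^\ell]\ge\E[\log(1+T)]+\E[\ell]\ge\frac{\E[T]}n\log(1+n)-\tfrac12\norm{u}^2_{\bar G_n}\,.
\]
The arm $x^*$ is uniquely optimal under $\theta$ and strictly worse than $x$ under $\theta+u$. Consistency therefore implies $\E[T]/n\to1$ and $\log\E'[1+T]=o(\log(n))$, and the claim follows.
\end{proof}

The second lemma replaces a moving alternative by a fixed one.

\begin{lemma}\label{lem:fixed}
Let $z\in\R^d$ and $a,b\in\R$. Suppose that allocations $\alpha_j$ and vectors $u_j$ satisfy $\ip{z,u_j}=a$ and $\norm{u_j}^2_{H(\alpha_j)}\le b$ for all $j\ge1$. Then some $u\in\R^d$ satisfies $\ip{z,u}=a$ and $\liminf_{j\to\infty}\norm{u}^2_{H(\alpha_j)}\le b$.
\end{lemma}

\begin{proof}
Pass to a subsequence on which $\alpha_j(y)\to\alpha(y)\in[0,\infty]$ for each arm $y$, and let $B=\{y:\alpha(y)>0\}$. Because $\alpha_j(y)\ip{y,u_j}^2\le b$, on a further subsequence $\ip{y,u_j}$ has a finite limit for each $y\in B$, and this limit is zero if $\alpha(y)=\infty$. The linear map $u\mapsto(\ip{z,u},(\ip{y,u})_{y\in B})$ has closed range, so there is a $u$ with $\ip{z,u}=a$ and $\ip{y,u}=\lim_j\ip{y,u_j}$ for all $y\in B$. The term $\alpha_j(y)\ip{y,u}^2$ tends to zero if $\alpha(y)=0$ and equals zero if $\alpha(y)=\infty$. Hence, along the subsequence,
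\[
\lim_j\norm{u}^2_{H(\alpha_j)}=\sum_{y:\,0<\alpha(y)<\infty}\alpha(y)\ip{y,u}^2=\lim_j\sum_{y:\,0<\alpha(y)<\infty}\alpha_j(y)\ip{y,u_j}^2\le b\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $z=x-x^*$ and $\alpha_n(y)=\E[T_y(n)]/\log(n)$, so that $H(\alpha_n)=\bar G_n/\log(n)$. If the claim fails, then there are $a>\Delta_x$ and $b\in(0,2)$ with $\norm{z}_{H(\alpha_n)^{-1}}>a/\sqrt b$ for infinitely many $n$. For each such $n$ choose $v_n$ with $\norm{v_n}_{H(\alpha_n)}\le1$ and $\ip{z,v_n}>a/\sqrt b$. Then $u_n=av_n/\ip{z,v_n}$ satisfies $\ip{z,u_n}=a$ and $\norm{u_n}^2_{H(\alpha_n)}\le b$. Lemma~\ref{lem:fixed} now supplies a fixed $u$ with $\ip{x-x^*,u}>\Delta_x$ and $\liminf_n\norm{u}^2_{\bar G_n}/\log(n)\le b<2$, contradicting Lemma~\ref{lem:change}.
\end{proof}

\section{CONCENTRATION}\label{sec:conc}

For the upper bound the policy is deterministic, and $\cF_t$ is the $\sigma$-algebra generated by the first $t$ rounds. The noise need only be conditionally $1$-subgaussian, meaning that $\E[e^{\lambda\eta_t}\mid\cF_{t-1}]\le e^{\lambda^2/2}$ for all $\lambda\in\R$. Our one tool is the textbook Chernoff bound, whose proof is recalled in Appendix~\ref{app:conc}.

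\begin{lemma}\label{lem:conc}
Fix $t_0\ge0$ and $r>0$. Let $a_t$ be $\cF_{t-1}$-measurable for $t_0<t\le n$, and suppose that $\sum_ta_t^2\le\sigma^2$ for an $\cF_{t_0}$-measurable $\sigma\ge0$. Then $\PP\big(\sum_ta_t\eta_t>\sigma\sqrt{2r}\bigm|\cF_{t_0}\big)\le e^{-r}$.
\end{lemma}

We use it in two ways. First, let $\bar Y_{x,s}$ be the average of the first $s$ rewards from arm $x$ in a given phase of the strategy. Taking $\pm a_t$ to be the indicator that round $t$ is one of these plays, for $h>0$ we get
\begin{equation}\label{eq:mean}
\PP\left(x\text{ is played at least $s$ times in the phase and }|\bar Y_{x,s}-\mu_x|>h\right)\le2e^{-sh^2/2}\,.
\end{equation}
Second, suppose that a block of rounds after $t_0$, together with its actions, is determined by $\cF_{t_0}$. With sums running over this block, let $G=\sum_tA_tA_t^\top$ be invertible and $\hat\theta=G^{-1}\sum_tA_tY_t$. Then $\ip{x,\hat\theta-\theta}=\sum_ta_t\eta_t$ with $a_t=x^\top G^{-1}A_t$ and $\sum_ta_t^2=\norm{x}^2_{G^{-1}}$. For either choice of sign, therefore,
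\begin{equation}\label{eq:ls}
\PP\left(\pm\ip{x,\hat\theta-\theta}>\sqrt{2r}\,\norm{x}_{G^{-1}}\Bigm|\cF_{t_0}\right)\le e^{-r}\,.
\end{equation}

\section{OPTIMAL STRATEGY}\label{sec:upper}

For $n\ge2$ set
\[
L=\log(n)\,,\qquad m=\lceil L^{1/2}\rceil\,,\qquad\epsilon=L^{-1/8}\,.
\]
A \emph{warm-up} phase estimates the gaps, and these estimates serve only to choose the experiment run in the \emph{design} phase. That experiment is the cheapest one that makes the confidence width of each apparently suboptimal arm a little smaller than its estimated gap. The \emph{optimistic} phase takes up the remaining rounds.

\begin{definition}\label{def:design}
A \emph{design} is a vector $N\in\{1,\dots,\lceil L^2\rceil\}^\cA$. Its \emph{width} at arm $x$ is $w_x(N)=\sqrt{2L}\,\norm{x}_{H(N)^{-1}}$. Given $\hat\Delta\in[0,\infty)^\cA$, the design is \emph{admissible} if
\[
w_x(N)\le(1-2\epsilon)\hat\Delta_x\qquad\text{for every arm $x$ with }\hat\Delta_x>0\,.
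\]
\end{definition}

There are finitely many designs, and $H(N)$ is always invertible because $\cA$ spans $\R^d$. In Algorithm~\ref{alg:clipped} all ties are broken in a fixed order, and play stops as soon as $n$ rounds have elapsed.

\begin{algorithm}[H]
\caption{Clipped UCB after a designed experiment}\label{alg:clipped}
\begin{algorithmic}[1]
\State \textbf{Input:} $\cA$ and $n$
\Statex \emph{// Warm-up phase}
\State Play every arm $m$ times. Let $\hat\Delta_x$ be the largest sample mean minus the sample mean of $x$.
\Statex \emph{// Design phase}
\State Let $N$ minimise $\sum_xN(x)\hat\Delta_x$ over admissible designs. If there are none, let $N\equiv1$.
\State Play every arm $x$ another $N(x)$ times. Let $\hat\theta$ be the least squares estimate from these rounds alone.
\State Set $U_x=\ip{x,\hat\theta}+w_x(N)$ for every arm $x$.
\Statex \emph{// Optimistic phase}
\State In each remaining round, play an arm maximising the index
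\[
\min\left\{U_x,\ \bar Y_{x,s}+2\sqrt{L/s}\right\},
\]
where $s$ is the number of plays of $x$ so far in this phase and $\bar Y_{x,s}$ is their average reward. When $s=0$ the index is $U_x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
The policy $\pi$ of Algorithm~\ref{alg:clipped} has $R^\pi_\theta(n)=O(\log^2(n))$ for every $\theta\in\R^d$, and so is consistent. For every $\theta$ with a unique optimal arm,
\[
\limsup_{n\to\infty}\frac{R^\pi_\theta(n)}{\log(n)}\le c(\cA,\theta)\,.
\]
\end{theorem}

The first claim covers parameters with several optimal arms, so the policy belongs to the class treated in Corollary~\ref{cor:lower}. With Gaussian noise and a unique optimal arm it follows that $R^\pi_\theta(n)/\log(n)\to c(\cA,\theta)$.

\section{PROOF OF THEOREM \ref{thm:upper}}\label{sec:upper-proof}

Take $n$ large enough that $\epsilon<1/3$ and $k(m+\lceil L^2\rceil)\le n$, so that the first two phases are completed. The following lemma is the counting argument for UCB \citep{ACF02}, except that an arm is charged only when $U_x\ge\mu^*$. It assumes nothing about the accuracy of the warm-up.

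\begin{lemma}\label{lem:clip}
For every $\theta\in\R^d$,
\begin{equation}\label{eq:decomp}
R^\pi_\theta(n)\le\E\left[\sum_xN(x)\Delta_x\right]+\sum_{x:\Delta_x>0}\frac{16L}{\Delta_x}\,\PP(U_x\ge\mu^*)+(km+3k+1)\Delta_{\max}\,.
\end{equation}
\end{lemma}

\begin{proof}
The warm-up costs at most $km\Delta_{\max}$, and the design phase costs the first term. Let $F$ be the event that $U_{x^*}<\mu^*$, or that some average formed in the optimistic phase has $|\bar Y_{x,s}-\mu_x|>2\sqrt{L/s}$. Applying \eqref{eq:ls} with $t_0=km$ and $r=L$, and summing \eqref{eq:mean} over $x\in\cA$ and $s\le n$, we obtain
\[
\PP(F)\le e^{-L}+2kne^{-2L}=\frac{2k+1}n\,.
\]
So $F$ contributes at most $(2k+1)\Delta_{\max}$ to the regret of the optimistic phase. Outside $F$ the index of $x^*$ is always at least $\mu^*$, and hence so is the index of the arm played. A suboptimal arm $x$ can then be played only if $U_x\ge\mu^*$, and only while $s=0$ or $4\sqrt{L/s}\ge\Delta_x$. In this phase it is thus played at most $1+16L/\Delta_x^2$ times if $U_x\ge\mu^*$, and never otherwise. Multiplying by $\Delta_x$, summing and taking expectations gives \eqref{eq:decomp}.
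\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $N(x)\le\lceil L^2\rceil$, the right-hand side of \eqref{eq:decomp} is $O(L^2)$, which is the first claim. Now let $x^*$ be unique and fix any feasible allocation $\alpha$. We show that the first term of \eqref{eq:decomp} is at most $L\sum_x\alpha(x)\Delta_x+o(L)$ and that the second is $o(L)$.

Consider the event
\[
W=\left\{(1-\epsilon)\Delta_x\le\hat\Delta_x\le(1+\epsilon)\Delta_x\text{ for all }x\in\cA\right\}\in\cF_{km}\,,
\]
on which $\hat\Delta_x>0$ exactly when $x\ne x^*$. If every warm-up average is within $\epsilon\Delta_{\min}/2$ of its mean, then $x^*$ has the largest average and $W$ occurs. As $m\epsilon^2\ge L^{1/4}$, inequality \eqref{eq:mean} yields
\begin{equation}\label{eq:warm}
\PP(W^c)\le2k\exp\left(-L^{1/4}\Delta_{\min}^2/8\right)=o(1/L)\,.
\end{equation}

For the first term, compare $N$ with $N'(x)=1+\lfloor L\alpha(x)/(1-3\epsilon)^2\rfloor$. This is a design for large $n$, because $\alpha$ is fixed. By \eqref{eq:basic} and the feasibility of $\alpha$, on $W$ every $x\ne x^*$ has
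\[
w_x(N')\le(1-3\epsilon)\Delta_x\le(1-2\epsilon)(1-\epsilon)\Delta_x\le(1-2\epsilon)\hat\Delta_x\,.
\]
Hence on $W$ the design $N'$ is admissible. The chosen design $N$ is then admissible too, and its minimality gives
\[
(1-\epsilon)\sum_xN(x)\Delta_x\le\sum_xN(x)\hat\Delta_x\le\sum_xN'(x)\hat\Delta_x\le(1+\epsilon)\sum_xN'(x)\Delta_x\,.
\]
Using \eqref{eq:warm} and $\epsilon\to0$, we conclude that
\[
\E\left[\sum_xN(x)\Delta_x\right]\le\frac{1+\epsilon}{1-\epsilon}\sum_xN'(x)\Delta_x+k\lceil L^2\rceil\Delta_{\max}\PP(W^c)=L\sum_x\alpha(x)\Delta_x+o(L)\,.
\]

For the second term, let $x\ne x^*$. On $W$, admissibility gives $w_x(N)\le(1-2\epsilon)(1+\epsilon)\Delta_x\le(1-\epsilon)\Delta_x$. If also $U_x\ge\mu^*$, then
\[
\ip{x,\hat\theta-\theta}\ge\Delta_x-w_x(N)\ge\epsilon\Delta_x>\epsilon\,w_x(N)=\sqrt{2\epsilon^2L}\,\norm{x}_{H(N)^{-1}}\,.
\]
By \eqref{eq:ls} with $r=\epsilon^2L=L^{3/4}$, it follows that $\PP(U_x\ge\mu^*)\le\PP(W^c)+\exp(-L^{3/4})\to0$.

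The last term of \eqref{eq:decomp} is $O(L^{1/2})$. Altogether $\limsup_nR^\pi_\theta(n)/L\le\sum_x\alpha(x)\Delta_x$. The policy does not depend on $\alpha$, so we may take the infimum over feasible allocations.
\end{proof}

\section{SUMMARY}\label{sec:summary}

We have proved the matching bounds of \citet{LS17} from first principles. Clipping the UCB index takes the place of the test and of the choice between committing and recovering. The plug-in design is compared with one arbitrary feasible allocation, so it does not matter whether an optimal allocation exists, is unique, or varies continuously. We make no claim about the particular algorithm or the concentration theorem of that paper, since neither is needed.

There is no conflict with their finding that optimistic algorithms can be far from optimal. Those algorithms abandon an arm once it is seen to be suboptimal, even when it is the cheapest source of information about other arms. Algorithm~\ref{alg:clipped} buys that information in the design phase, after which optimism costs only $o(\log(n))$.

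The strategy was chosen to make the proof short. It needs the horizon, it solves an integer programme, and its tuning is meaningful only for very large $n$. A natural question is whether updating the design and the clipping levels as data arrive gives a practical anytime algorithm with an equally short analysis.

\appendix

\section{PROOF OF LEMMA \ref{lem:conc}}\label{app:conc}

Condition on $\cF_{t_0}$. If $\sigma=0$, then the sum is zero and the event cannot occur. Otherwise put $\lambda=\sqrt{2r}/\sigma$ and $M=\prod_t\exp(\lambda a_t\eta_t-\lambda^2a_t^2/2)$. The factor with index $t$ has conditional mean at most one given $\cF_{t-1}$, so $\E[M\mid\cF_{t_0}]\le1$. On the event in question $M>\exp(2r-r)=e^r$, and Markov's inequality gives the bound. \hfill$\square$

\section{PROOF OF COROLLARY \ref{cor:lower}}\label{app:cor}

Let $\alpha_n(y)=\E[T_y(n)]/\log(n)$ as before. By \eqref{eq:basic} and consistency, $\norm{x^*}^2_{H(\alpha_n)^{-1}}\le\log(n)/\E[T_{x^*}(n)]\to0$. Theorem~\ref{thm:lower} and the triangle inequality then give
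\[
\limsup_{n\to\infty}\ \log(n)\norm{x}^2_{\bar G_n^{-1}}=\limsup_{n\to\infty}\norm{x}^2_{H(\alpha_n)^{-1}}\le\frac{\Delta_x^2}2\qquad\text{for all arms }x\ne x^*\,.
\]
In particular, for large $n$ every arm lies in the range of $\bar G_n$, which is therefore invertible. For any $\gamma>1$ the display and \eqref{eq:basic} show that $\gamma\alpha_n$ is feasible for all large $n$. For these $n$,
\[
\frac{R^\pi_\theta(n)}{\log(n)}=\sum_x\alpha_n(x)\Delta_x\ge\frac{c(\cA,\theta)}\gamma\,.
\]
Take the limit inferior and let $\gamma$ decrease to one. \hfill$\square$

\end{document}
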